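\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Ent}{\mathbf{H}}

\title{A direct proof of transportation cost inequalities for dissipative stochastic reaction-diffusion equations with L\'evy noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $W_1H$ inequalities of Ma and Wang for the transition probabilities, the invariant measure and the path law of a globally dissipative stochastic reaction-diffusion equation. As in their work, the noise coefficients are Lipschitz, the Gaussian coefficient is bounded in Hilbert--Schmidt norm, and the jumps have an exponentially integrable envelope. One argument covers both Lipschitz and cubic reaction terms: compare the solution with the noiseless flow for a short time, and iterate by the Markov property. The constant $K$ printed in their statements has to be replaced by $K/2$, and we show that the factor $1/2$ cannot be increased.

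\medskip
\noindent\textbf{Keywords}\quad Stochastic reaction-diffusion equation; L\'evy noise; transportation cost inequality; Laplace transform

\noindent\textbf{MR Subject Classification}\quad 60E15, 60H15
\end{abstract}

\section{Introduction}

Let $E$ be a Polish space, $\mathcal M_1(E)$ the set of its Borel probability measures, and $d$ a continuous pseudo-metric on $E$. For $\mu,\nu\in\mathcal M_1(E)$ and $p\ge1$, the Wasserstein distance and the relative entropy are
$$
W_{p,d}(\nu,\mu)=\inf_{\pi}\Big(\int d(x,y)^p\,\pi(dx,dy)\Big)^{1/p},
\qquad
\Ent(\nu|\mu)=\int\log\frac{d\nu}{d\mu}\,d\nu .
$$
Here $\pi$ runs over the couplings of $\nu$ and $\mu$, and $\Ent(\nu|\mu)=\infty$ unless $\nu\ll\mu$. An $\alpha$-$W_1H$ inequality for $\mu$ is a bound
\begin{equation}\label{W1H}
\alpha\big(W_{1,d}(\nu,\mu)\big)\le \Ent(\nu|\mu),\qquad \nu\in\mathcal M_1(E),
\end{equation}
where we set $\alpha(\infty)=\infty$. It expresses the concentration of Lipschitz functions under $\mu$. We need one direction of the criterion of Gozlan and L\'eonard \cite{GL}, whose quadratic case is due to Bobkov and G\"otze \cite{BG}. We recall the proof, since our $d$ need not separate points.

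\begin{theorem}[\cite{BG,GL}]\label{thm:GL}
Let $B:(0,\infty)\to[0,\infty]$ be finite somewhere. Suppose that
$$
\log\int e^{\lambda(F-\mu(F))}\,d\mu\le B(\lambda),\qquad\lambda>0,
$$
for all bounded $F$ that are $1$-Lipschitz for $d$. Then \eqref{W1H} holds with $\alpha(r)=\sup_{\lambda>0}\{\lambda r-B(\lambda)\}$.
\end{theorem}

\begin{proof}
By Kantorovich duality \cite[Theorem 5.10]{Villani}, $W_{1,d}(\nu,\mu)$ is the supremum of $\nu(\varphi_1)-\mu(\varphi_2)$ over bounded continuous pairs with $\varphi_1(y)-\varphi_2(x)\le d(x,y)$. The function $F(y)=\inf_x\{\varphi_2(x)+d(x,y)\}$ is $1$-Lipschitz and satisfies $\varphi_1\le F\le\varphi_2$. The entropy inequality $\nu(g)\le\Ent(\nu|\mu)+\log\mu(e^g)$, with $g=\lambda(F-\mu(F))$, therefore gives $\lambda W_{1,d}(\nu,\mu)\le\Ent(\nu|\mu)+B(\lambda)$.
\end{proof}

For equations with Gaussian noise, transportation inequalities can be found in \cite{DGW} in finite dimensions and in \cite{WZ,SZ} for stochastic partial differential equations (SPDEs).

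For dissipative equations with jumps in $\rr^n$, inequalities of the form \eqref{W1H} are due to Wu \cite{Wu} (pure jumps) and Ma \cite{Ma} (jump diffusions). Majka \cite{Majka} relaxed the dissipativity by means of couplings. These proofs represent a functional by the Clark--Ocone formula, bound the Malliavin derivatives of the solution, and apply the forward-backward martingale method of Klein, Ma and Privault \cite{KMP}. Ma and Privault \cite{MP} treated a class of additive functionals by the same martingale method without Malliavin calculus.

Ma and Wang \cite[Theorems 2.4 and 3.3]{MW} carried the result of \cite{Ma} over to reaction-diffusion equations by Galerkin approximation. For a Lipschitz reaction term they prove mean square convergence of the approximations. For $f(x)=-x^3+C_1x$ they use fractional Sobolev estimates, tightness and a Skorokhod representation.

Our purpose is to prove these inequalities directly for the SPDE, using neither the finite dimensional theorem nor the passage to the limit in the dimension. From stochastic analysis we take only well-posedness, the Markov property and It\^o's formula. The idea is as follows. Let $u$ be the noiseless solution with the same starting point as $X$, and put
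$$
\psi(r)=e^r-1-r .
$$
For a bounded $L$-Lipschitz function $\varphi$, an elementary inequality gives
$$
\log\ee\, e^{\varphi(X_h)-\ee\varphi(X_h)}\le\ee\,\psi\big(L\|X_h-u_h\|\big).
$$
The right side no longer involves $\varphi$. When It\^o's formula is applied to it, the drift has a favourable sign and can be discarded. The resulting bound is poor for large $h$, but as $h\to0$ it has exactly the required first order term, uniformly in the starting point. Iterating it along a fine partition of $[0,T]$ therefore loses nothing.

The iteration is not new. It is the tensorization of Laplace transforms that Joulin \cite[Lemma 3.2]{Joulin} used, together with a time discretization, for Markov jump processes with bounded jumps; see also \cite{DGW} for dependent sequences. What we add is the short time estimate, Lemma \ref{lem:step}, which requires no regularity of the semigroup. Its ingredients are also classical. The use of $\psi$ comes from Bennett's inequality, and second order bounds for exponential functions of a norm, or of a smoothed norm, are familiar from tail estimates for martingales and stochastic convolutions \cite{Pinelis,ZBL}.

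One correction to the statements of \cite{MW} is necessary. The constant $K$ defined there is the decay rate of the \emph{squared} distance between two solutions, but it enters the conclusions as the rate of the distance itself. Read literally, those conclusions fail, already for the heat equation. We prove all of them with $\kappa=K/2$ in place of $K$, and show that no larger multiple of $K$ is valid in general.

Section 2 contains the proof, for a class of one-sided Lipschitz reaction terms. Section 3 specializes it to the two cases of \cite{MW} and discusses the constant.

\section{Transportation cost inequalities for SPDE with L\'evy noise and one-sided Lipschitz reaction term}

\subsection{SPDE with L\'evy noise and one-sided Lipschitz reaction term}

Write $\|\cdot\|$ for the norm of $\HH=L^2(0,1)$, and give $\VV=H_0^1(0,1)$ the norm $\|x\|_\VV=\|x'\|$. The bracket $\langle\cdot,\cdot\rangle$ stands for the inner product of $\HH$ and for the duality between $\VV^*$ and $\VV$. The Dirichlet Laplacian has the eigenbasis $e_k(\xi)=\sqrt2\sin(k\pi\xi)$, and
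$$
\langle\Delta x,x\rangle=-\|x\|_\VV^2\le-\lambda_1\|x\|^2,\qquad x\in\VV,\quad\lambda_1=\pi^2 .
$$

We work on a filtered probability space satisfying the usual conditions. It carries a cylindrical Brownian motion $\beta=\sum_k\beta^ke_k$ and a Poisson random measure $N$ on $\rr_+\times\XX$ with intensity $dt\,\vartheta(dv)$, where $\vartheta$ is $\sigma$-finite. With $\widetilde N$ the compensated measure and $A(x)=\Delta x+f(x)$, the equation is
\begin{equation}\label{SPDE}
dX_t=A(X_t)\,dt+\sigma(X_t)\,d\beta_t+\int_\XX G(X_{t-},v)\,\widetilde N(dt,dv),\qquad X_0=x .
\end{equation}
Here $\sigma$ maps $\HH$ to the Hilbert--Schmidt operators on $\HH$, and $G:\HH\times\XX\to\HH$ is measurable. The following conditions are in force throughout this section.

\begin{itemize}
\item[(A1)] The map $f:\VV\to\VV^*$ is continuous, and there are $c_f\in\rr$ and $C\ge0$ such that, for $x,y\in\VV$,
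$$
\langle f(x)-f(y),x-y\rangle\le c_f\|x-y\|^2,\qquad
\|f(x)\|_{\VV^*}\le C(1+\|x\|_\VV)(1+\|x\|^2).
$$
\item[(A2)] For $x,y\in\HH$,
$$
\|\sigma(x)-\sigma(y)\|_\HS\le C_\sigma\|x-y\|,\qquad
\int_\XX\|G(x,v)-G(y,v)\|^2\,\vartheta(dv)\le C_G\|x-y\|^2 .
$$
\item[(A3)] For all $x$ and $v$, $\|\sigma(x)\|_\HS\le\bar\sigma$ and $\|G(x,v)\|\le\bar G(v)$, where $\bar G$ is measurable and
$$
\Lambda(\lambda):=\int_\XX\psi\big(\lambda\bar G(v)\big)\,\vartheta(dv)
$$
is finite for at least one $\lambda>0$.
\item[(A4)] $\kappa:=\lambda_1-c_f-\frac12(C_\sigma^2+C_G)>0$.
\end{itemize}
They imply that, for $x,y\in\VV$,
\begin{multline}\label{diss}
2\langle A(x)-A(y),x-y\rangle+\|\sigma(x)-\sigma(y)\|_\HS^2\\
+\int_\XX\|G(x,v)-G(y,v)\|^2\,\vartheta(dv)\le-2\kappa\|x-y\|^2 .
\end{multline}

A solution is an adapted c\`adl\`ag $\HH$-valued process whose paths belong to $L^2_{\rm loc}(\rr_+;\VV)$ and which satisfies the integral form of \eqref{SPDE} in $\VV^*$. We use the same existence theorem as \cite[Section 3]{MW}.

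\begin{theorem}[Brze\'zniak--Liu--Zhu {\cite[Theorem 1.2]{BLZ}}]\label{thm:BLZ}
For every $x\in L^6(\Omega,\mathcal F_0;\HH)$, equation \eqref{SPDE} has a unique solution $X^x$, and $\sup_{t\le T}\ee\|X^x_t\|^6<\infty$ for all $T>0$.
\end{theorem}

This is the case $\alpha=2$, $\beta=4$ of the cited theorem. Hemicontinuity and the growth bound follow from (A1), and monotonicity is \eqref{diss}. Taking $y=0$ in (A1) gives the coercivity $2\langle A(x),x\rangle\le-\|x\|_\VV^2+C'(1+\|x\|^2)$. The moment conditions on the noise hold because $\sigma$ is bounded and $\int\bar G^k\,d\vartheta\le k!\,\lambda^{-k}\Lambda(\lambda)$ for $k\ge2$. The theorem applies in particular when $\sigma=0$ and $G=0$.

We also use It\^o's formula for the squared norm \cite{GK}. Let $Z_t=Z_0+\int_0^tU_s\,ds+M_t$ be an adapted c\`adl\`ag $\HH$-valued process, where $U$ is progressively measurable and $M$ is a locally square integrable $\HH$-valued martingale with $M_0=0$. If $Z\in L^2_{\rm loc}(\rr_+;\VV)$ and $U\in L^2_{\rm loc}(\rr_+;\VV^*)$ almost surely, then
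\begin{equation}\label{energy}
\|Z_t\|^2=\|Z_0\|^2+2\int_0^t\langle U_s,Z_s\rangle\,ds+2\int_0^t\langle Z_{s-},dM_s\rangle+[M]_t .
\end{equation}
By the growth bound in (A1), this applies to solutions and to their differences.

For $Z=X^x-X^y$, formulas \eqref{energy} and \eqref{diss} show that $e^{2\kappa t}\|Z_t\|^2$ is a nonnegative local supermartingale. Hence
\begin{equation}\label{contr}
\ee\|X^x_t-X^y_t\|^2\le e^{-2\kappa t}\,\ee\|x-y\|^2 .
\end{equation}
As usual, uniqueness and the continuous dependence \eqref{contr} make the solutions a time-homogeneous Markov family. Its semigroup $P_t\varphi(x)=\ee\varphi(X^x_t)$ satisfies, again by \eqref{contr},
\begin{equation}\label{lip}
\|P_t\varphi\|_{\rm Lip}\le e^{-\kappa t}\|\varphi\|_{\rm Lip}.
\end{equation}

\subsection{Transportation cost inequalities}

On $\HH$ we take $d(x,y)=\|x-y\|$. On the Skorokhod space $\DD_T=\DD([0,T];\HH)$ we take
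$$
d_{L^1}(w,w')=\int_0^T\|w(t)-w'(t)\|\,dt .
$$
This pseudo-metric is continuous, since Skorokhod convergence implies bounded convergence at almost every time. For $\theta>0$ and $\lambda,r,t\ge0$, set
$$
\gamma_\theta(\lambda)=\Lambda(\lambda)+\frac{\theta\bar\sigma^2\lambda^2}{2},\qquad
\gamma_\theta^*(r)=\sup_{\lambda\ge0}\{r\lambda-\gamma_\theta(\lambda)\},\qquad
\eta(t)=\frac{1-e^{-\kappa t}}{\kappa}.
$$

\begin{theorem}\label{main}
Assume {\rm(A1)--(A4)}.
\begin{itemize}
\item[\rm(1)] There is a unique invariant probability measure $\mu$. It has a finite second moment, and for $p\in[1,2]$, $t>0$ and $\nu\in\mathcal M_1(\HH)$,
\begin{equation}\label{main1}
W_{p,d}(\nu P_t,\mu)\le e^{-\kappa t}\,W_{p,d}(\nu,\mu).
\end{equation}
\item[\rm(2)] For $T>0$, $x\in\HH$ and $\nu\in\mathcal M_1(\HH)$,
\begin{align}
\alpha_T\big(W_{1,d}(\nu,P_T(x,\cdot))\big)&\le\Ent\big(\nu|P_T(x,\cdot)\big),\label{main2}\\
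\alpha_\infty\big(W_{1,d}(\nu,\mu)\big)&\le\Ent(\nu|\mu),\label{main2inv}
\end{align}
where, for $0<T\le\infty$,
$$
\alpha_T(r):=\sup_{\lambda>0}\Big\{r\lambda-\int_0^T\Lambda(e^{-\kappa t}\lambda)\,dt-\frac{\bar\sigma^2\lambda^2}{4\kappa}\big(1-e^{-2\kappa T}\big)\Big\}\ge\frac1\kappa\,\gamma^*_{1/2}(\kappa r).
$$
\item[\rm(3)] For $T>0$ and $x\in\HH$, the law $\pp_x$ of $(X^x_t)_{t\le T}$ satisfies
\begin{equation}\label{main3}
\alpha_T^P\big(W_{1,d_{L^1}}(\mathbb Q,\pp_x)\big)\le\Ent(\mathbb Q|\pp_x),\qquad\mathbb Q\in\mathcal M_1(\DD_T),
\end{equation}
where
$$
\alpha_T^P(r):=\sup_{\lambda>0}\Big\{r\lambda-\int_0^T\Lambda(\eta(t)\lambda)\,dt-\frac{\bar\sigma^2\lambda^2}{2}\int_0^T\eta(t)^2\,dt\Big\}\ge T\gamma_1^*(\kappa r/T).
$$
\end{itemize}
\end{theorem}

The deviation bound of \cite[Corollary 2.5]{MW}, which goes back to \cite{Wu}, is obtained along the way.

\begin{corollary}\label{cor}
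Assume {\rm(A1)--(A4)} and let $x\in\HH$. For a nonempty family $\mathcal A$ of $1$-Lipschitz functions on $\HH$, put
$$
S_T=\sup_{g\in\mathcal A}\Big(\frac1T\int_0^Tg(X^x_t)\,dt-\mu(g)\Big).
$$
Then, for $r,T>0$,
$$
\log\pp(S_T>\ee S_T+r)\le-\alpha_T^P(Tr)\le-T\gamma_1^*(\kappa r).
$$
Taking all $1$-Lipschitz functions covers the case $S_T=W_{1,d}\big(\frac1T\int_0^T\delta_{X_t^x}\,dt,\mu\big)$.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{main} and Corollary \ref{cor}]
(1) Integrate the law of $(X^x_t,X^y_t)$ against a coupling of $\nu$ and $\nu'$. By \eqref{contr} and Jensen's inequality,
$$
W_{p,d}(\nu P_t,\nu'P_t)\le e^{-\kappa t}\,W_{p,d}(\nu,\nu'),\qquad 1\le p\le2 .
$$
Since $P_t(0,\cdot)$ has a finite second moment, each $P_t$ with $t>0$ is a strict contraction of the space of laws with finite second moment, which is complete for $W_{2,d}$. These contractions commute, so they have a common fixed point $\mu$. Taking $\nu'=\mu$ gives \eqref{main1}. In particular,
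\begin{equation}\label{erg}
P_t\varphi(x)\longrightarrow\mu(\varphi)\quad\text{as }t\to\infty
\end{equation}
for all $x$ and all bounded Lipschitz $\varphi$. Integrating \eqref{erg} against any invariant probability measure shows that this measure is $\mu$.

(2) Let $\varphi$ be bounded and $1$-Lipschitz on $\HH$. Proposition \ref{prop:laplace} below, with $F(w)=\lambda\varphi(w(T))$ and $(a,b)=(\lambda,0)$, gives
$$
\log P_T(e^{\lambda\varphi})(x)-\lambda P_T\varphi(x)\le\int_0^T\gamma_1(e^{-\kappa t}\lambda)\,dt .
$$
By \eqref{erg}, the same bound holds for $\mu$ with $T=\infty$. Theorem \ref{thm:GL} now yields \eqref{main2} and \eqref{main2inv}. Convexity gives $\Lambda(e^{-\kappa t}\lambda)\le e^{-\kappa t}\Lambda(\lambda)$, so the integral is at most $\gamma_{1/2}(\lambda)/\kappa$. This is the lower bound on $\alpha_T$.

(3) Let $F$ be bounded and $1$-Lipschitz for $d_{L^1}$. The same proposition, applied to $\lambda F$ with $(a,b)=(0,\lambda)$, gives
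\begin{equation}\label{pathlap}
\log\ee\, e^{\lambda(F(X^x)-\ee F(X^x))}\le\int_0^T\gamma_1(\eta(t)\lambda)\,dt\le T\gamma_1(\lambda/\kappa).
\end{equation}
Together with Theorem \ref{thm:GL}, this proves (3).

Finally, $TS_T$ is a $1$-Lipschitz function of the path for $d_{L^1}$. It is integrable, because $|g(y)-\mu(g)|\le\|y\|+\int\|z\|\,\mu(dz)$ for $g\in\mathcal A$. Truncation and Fatou's lemma extend \eqref{pathlap} to this function, and the exponential Chebyshev inequality gives the corollary.
\end{proof}

It remains to prove the Laplace transform bound just used.

\begin{proposition}\label{prop:laplace}
Assume {\rm(A1)--(A4)}. Let $a,b\ge0$, and let $F:\DD_T\to\rr$ be bounded with
$$
|F(w)-F(w')|\le a\|w(T)-w'(T)\|+b\,d_{L^1}(w,w').
$$
Then, for every $x\in\HH$,
$$
\log\ee\, e^{F(X^x)}-\ee F(X^x)\le\int_0^T\gamma_1\big(ae^{-\kappa t}+b\eta(t)\big)\,dt .
$$
\end{proposition}

We first treat a single time step. For $\delta>0$ define
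$$
R_\delta(s)=\psi(\delta)\Big[\exp\Big(\frac{e^\delta s}{\psi(\delta)}\Big)-1\Big],\qquad s\ge0 .
$$
In the iteration it matters only that $R_\delta$ is increasing and that $R_\delta(s)=e^\delta s+O(s^2)$ as $s\to0$, for fixed $\delta$.

\begin{lemma}\label{lem:step}
Assume {\rm(A1)--(A4)}. Let $\varphi:\HH\to\rr$ be bounded and $L$-Lipschitz, with $\gamma_1(L)<\infty$. Then, for all $x\in\HH$ and $h,\delta>0$,
$$
\log P_h(e^\varphi)(x)\le P_h\varphi(x)+R_\delta\big(h\gamma_1(L)\big).
$$
\end{lemma}

\begin{proof}
Let $X=X^x$, let $u$ solve $u'=A(u)$ with $u_0=x$, and set $Z=X-u$ and $\zeta=\varphi(X_h)-\varphi(u_h)$. The number $\varphi(u_h)$ is not random. Since $\log y\le y-1$ and $\psi(r)\le\psi(|r|)$,
\begin{equation}\label{bennett}
\log P_h(e^\varphi)(x)-P_h\varphi(x)=\log\ee e^\zeta-\ee\zeta\le\ee\psi(\zeta)\le\ee\psi(L\|Z_h\|).
\end{equation}
Introduce the smooth functions
$$
\rho(z)=\sqrt{\delta^2+L^2\|z\|^2},\qquad\Phi(z)=\psi(\rho(z)).
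$$
They satisfy
\begin{equation}\label{two}
\psi(L\|z\|)\le\Phi(z)-\psi(\delta),\qquad e^{\rho(z)}\le\frac{e^\delta}{\psi(\delta)}\,\Phi(z).
\end{equation}
The first inequality follows from the power series of $\psi$, because $\rho(z)^k\ge\delta^k+(L\|z\|)^k$ for $k\ge2$. The second holds because $e^{-r}\psi(r)=1-(1+r)e^{-r}$ increases on $\rr_+$.

For $z,g\in\HH$, write $\rho=\rho(z)$ and $\tau=D\rho(z)g=L^2\langle z,g\rangle/\rho$. Then $|\tau|\le L\|g\|$, so the function $\rho$ is $L$-Lipschitz. As $(e^\rho-1)/\rho\le e^\rho$,
\begin{equation}\label{hess}
0\le D^2\Phi(z)[g,g]=e^\rho\tau^2+\frac{e^\rho-1}{\rho}\big(L^2\|g\|^2-\tau^2\big)\le e^{\rho(z)}L^2\|g\|^2 .
\end{equation}
By Taylor's formula, the remainder $J(z,g)=\Phi(z+g)-\Phi(z)-D\Phi(z)g$ then satisfies
\begin{equation}\label{taylor}
0\le J(z,g)\le e^{\rho(z)}L^2\|g\|^2\int_0^1(1-s)e^{sL\|g\|}\,ds=e^{\rho(z)}\psi(L\|g\|).
\end{equation}

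We have $\Phi(z)=q(\|z\|^2)$, where $q$ is smooth and nondecreasing near $[0,\infty)$. Apply the one dimensional It\^o formula to $q$ and the semimartingale \eqref{energy}. With $M$ the sum of the two stochastic integrals in \eqref{SPDE}, it reads
\begin{align*}
\Phi(Z_t)={}&\psi(\delta)+2\int_0^tq'(\|Z_s\|^2)\,\langle A(X_s)-A(u_s),Z_s\rangle\,ds+\int_0^tD\Phi(Z_{s-})\,dM_s\\
&+\frac12\int_0^t\sum_kD^2\Phi(Z_s)\big[\sigma(X_s)e_k,\sigma(X_s)e_k\big]\,ds\\
&+\int_0^t\!\!\int_\XX J\big(Z_{s-},G(X_{s-},v)\big)\,N(ds,dv).
\end{align*}
The integrand containing $A$ is nonpositive by \eqref{diss}. By \eqref{hess}, the second line has density at most $\frac12\bar\sigma^2L^2e^{\rho(Z_s)}$. By \eqref{taylor}, the third line has a compensator with density at most $\Lambda(L)e^{\rho(Z_s)}$, which is locally bounded along each path. In view of \eqref{two}, $\Phi(Z_t)$ is thus a local martingale plus a drift whose density is at most
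$$
\gamma_1(L)\,e^{\rho(Z_t)}\le c\,\Phi(Z_t),\qquad c=\frac{e^\delta\gamma_1(L)}{\psi(\delta)} .
$$
So $e^{-ct}\Phi(Z_t)$ is a nonnegative local supermartingale, and Fatou's lemma gives $\ee\Phi(Z_h)\le\psi(\delta)e^{ch}$. By the first inequality in \eqref{two}, the right side of \eqref{bennett} is at most $\psi(\delta)(e^{ch}-1)=R_\delta(h\gamma_1(L))$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:laplace}]
Put $X=X^x$ and $\ell(t)=ae^{-\kappa t}+b\eta(t)$. We may assume that $I=\int_0^T\gamma_1(\ell(t))\,dt$ is finite. Fix $n\ge1$ and let $h=T/n$. Define bounded functions $F_k$ on $\HH^{k+1}$ by
\begin{align*}
F_n(x_0,\dots,x_n)&=e^{-\kappa h}F\big(t\mapsto x_{\lfloor t/h\rfloor}\big),\\
F_{k-1}(x_0,\dots,x_{k-1})&=\int F_k(x_0,\dots,x_{k-1},y)\,P_h(x_{k-1},dy),\qquad k=n,\dots,1 .
\end{align*}
By downward induction, $F_k$ is $bhe^{-\kappa h}$-Lipschitz in each of $x_0,\dots,x_{k-1}$ and $L_{n-k}$-Lipschitz in $x_k$, where
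$$
L_0=ae^{-\kappa h},\qquad L_{j+1}=bhe^{-\kappa h}+e^{-\kappa h}L_j .
$$
Indeed, $x_{k-1}$ enters $F_{k-1}$ once as an argument of $F_k$ and once through the kernel, and the second dependence is controlled by \eqref{lip}. Solving the recursion gives
$$
L_j=ae^{-\kappa(j+1)h}+bh\sum_{i=1}^je^{-\kappa ih}\le\ell(t)\qquad\text{for }jh\le t\le(j+1)h .
$$
Consequently, for $0\le j<n$,
$$
h\gamma_1(L_j)\le s_j:=\int_{jh}^{(j+1)h}\gamma_1(\ell(t))\,dt<\infty .
$$

Let $Y_k=F_k(X_0,X_h,\dots,X_{kh})$. The Markov property gives $Y_0=\ee Y_n$. Combined with Lemma \ref{lem:step}, applied in the last variable of $F_k$, it also gives $\ee e^{Y_k}\le e^{R_\delta(s_{n-k})}\,\ee e^{Y_{k-1}}$. Hence
\begin{equation}\label{iter}
\log\ee e^{Y_n}-\ee Y_n\le\sum_{j=0}^{n-1}R_\delta(s_j).
\end{equation}

Now let $n\to\infty$. The step path $t\mapsto X_{h\lfloor t/h\rfloor}$ agrees with $X$ at time $T$. It converges to $X$ for $d_{L^1}$, since a c\`adl\`ag path is bounded and has at most countably many jumps. Thus $Y_n\to F(X)$ boundedly. On the other hand, $\sum_js_j=I$ and $\max_js_j\to0$, so the right side of \eqref{iter} tends to $e^\delta I$. Letting $\delta\downarrow0$ finishes the proof.
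\end{proof}

\section{Transportation cost inequalities for SPDE with L\'evy noise and Lipschitz or cubic reaction term}

\subsection{Lipschitz and cubic reaction terms}

The two reaction terms considered in \cite{MW} are:
\begin{itemize}
\item[(L)] $f:\HH\to\HH$ is Lipschitz with constant $C_f$; in this case $K=2\lambda_1-2C_f-C_\sigma^2-C_G$;
\item[(C)] $f(x)=-x^3+C_1x$ with $C_1\in\rr$; in this case $K=2\lambda_1-2C_1-C_\sigma^2-C_G$.
\end{itemize}
The next statement is \cite[Theorems 2.4 and 3.3]{MW} with the constant corrected.

\begin{theorem}\label{thm:MW}
Assume {\rm(A2)}, {\rm(A3)}, and either {\rm(L)} or {\rm(C)}, with $K>0$. Then all conclusions of Theorem \ref{main} and Corollary \ref{cor} hold with $\kappa=K/2$.
\end{theorem}

\begin{proof}
In case (L), condition (A1) holds with $c_f=C_f$. In case (C), the one-sided bound holds with $c_f=C_1$, because $r\mapsto r^3$ is increasing. The inequality $\|x\|_{L^\infty}\le\|x\|_\VV$ shows that $f:\VV\to\HH$ is continuous and that
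$$
\|x^3\|_{\VV^*}\le\|x^3\|_{L^1}\le\|x\|_\VV\|x\|^2 .
$$
So (A1) holds here too. In both cases the constant in (A4) equals $K/2$.
\end{proof}

\begin{remark}
The Fr\'echet differentiability of the coefficients assumed in \cite{MW} has not been used. The growth conditions imposed there on the second and sixth moments of $G$ follow, with suitable constants, from (A3).
\end{remark}

\subsection{The constant}

Take $G=0$, $\bar G=0$, a constant $\sigma$ with $\bar\sigma=\|\sigma\|_\HS$, and $f(x)=-mx^3$ with $m\in\{0,1\}$. This is case (L) for $m=0$ and case (C) for $m=1$. The constants $C_f,C_1,C_\sigma,C_G$ may be taken to be zero, which gives $K=2\lambda_1$ and $\kappa=\lambda_1$. If they are required to be positive, $K$ can still be made arbitrarily close to $2\lambda_1$. The following proposition therefore shows that $K/2$ in Theorem \ref{thm:MW} cannot be replaced by $\theta K$ for any fixed $\theta>1/2$, and in particular not by $K$.

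\begin{proposition}\label{prop:sharp}
In this setting, fix $m\in\{0,1\}$, $T>0$ and $\kappa'>\lambda_1$. Each of \eqref{main1}, \eqref{main2} and \eqref{main3}, written with $\kappa'$ in place of $\kappa$, fails for some constant $\sigma$.
\end{proposition}

\begin{proof}
Let $\varepsilon>0$ and $y,\varsigma\in\{0,1\}$. Let $X$ be the solution with $X_0=\varepsilon ye_1$ and $\sigma=\varepsilon\varsigma\langle\cdot,e_1\rangle e_1$. Put $Y=X/\varepsilon$ and $O_t=o_te_1$, where
$$
o_t=ye^{-\lambda_1t}+\varsigma\int_0^te^{-\lambda_1(t-s)}\,d\beta^1_s .
$$
The difference $Z=Y-O$ solves $Z'=\Delta Z-m\varepsilon^2Y^3$ with $Z_0=0$. Since $\langle Y^3-O^3,Z\rangle\ge0$, we have $\frac12\frac d{dt}\|Z\|^2\le\varepsilon^2\|O^3\|\,\|Z\|$. Hence
\begin{equation}\label{small}
\sup_{t\le T}\|Y_t-O_t\|\le\varepsilon^2\int_0^T\|O_t^3\|\,dt\longrightarrow0\quad\text{in }L^2(\pp)\text{ as }\varepsilon\to0 .
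\end{equation}

First take $(y,\varsigma)=(1,0)$, so that $\mu=\delta_0$. Inequality \eqref{main1} with $\kappa'$ and $\nu=\delta_{\varepsilon e_1}$ says that $\|Y_T\|\le e^{-\kappa'T}$. This fails for small $\varepsilon$, because $\|Y_T\|\to e^{-\lambda_1T}$.

Next take $(y,\varsigma)=(0,1)$, and define the strictly decreasing functions
$$
v_1(k)=\int_0^Te^{-2kt}\,dt,\qquad v_2(k)=\int_0^T\Big(\int_0^te^{-ks}\,ds\Big)^2dt .
$$
With $\kappa'$, inequalities \eqref{main2} and \eqref{main3} read $W_1^2\le2C\,\Ent$, with $C=\varepsilon^2v_1(\kappa')$ and $C=\varepsilon^2v_2(\kappa')$ respectively. Such an inequality bounds the variance of every $1$-Lipschitz function $F$ by $C$. To see this for bounded centred $F$, test it on the density $1+sF$ and let $s\to0$; the general case follows by truncation. We would thus have
$$
\operatorname{Var}\langle Y_T,e_1\rangle\le v_1(\kappa'),\qquad\text{respectively}\qquad
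\operatorname{Var}\int_0^T\langle Y_t,e_1\rangle\,dt\le v_2(\kappa').
$$
By \eqref{small}, these variances converge to $v_1(\lambda_1)$ and $v_2(\lambda_1)$. So both bounds fail for small $\varepsilon$.
\end{proof}

\end{document}
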